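\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Nd}{\mathcal{N}}

\title{The Best Polynomial-Time Loss in Control-Affine Dynamic Programming with Nearly Convex Value Functions, Assuming $\mathrm{NP}\neq\mathrm{RP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang's convex optimization approach to dynamic programming applies to nonlinear control-affine systems, but it need not converge for them. In this paper, we determine how far it can be improved. We consider Lipschitz problems on $[0,1]^n$ with horizon $K$, finitely many disturbance values, and costs that are convex in the action. Each optimal value function is assumed to lie within $\rho$ of its convex envelope. As the grid is refined, the worst-case loss of Yang's policy is exactly $K(K+1)\rho/2$. We propose a modified algorithm, which still solves only convex programs and reduces this loss to
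\[
\Big[K+\frac{n}{n+1}\binom K2\Big]\rho .
\]
We then prove, for every fixed $n$ and $K$, that no randomized polynomial-time controller improves the latter bound by any positive constant unless $\mathrm{NP}=\mathrm{RP}$. Here the running time may be polynomial in the action dimension, the number of disturbance values and the Lipschitz constant, all of which grow in the hard instances. The corresponding threshold for bracketing the optimal value is only $K\rho$.
\end{abstract}

\section{Introduction}

Dynamic programming (DP) reduces a sequential decision problem to one minimization for each state and stage. When the state has a small dimension, a grid takes care of the states. The minimization remains an obstacle if the action has a large dimension. Yang~\cite{Yang} addressed it by writing each successor state as a convex combination of grid points and optimizing the weights together with the action. For a control-affine system whose cost is convex in the action, this is a convex program whatever the shape of the value function. The resulting policy is asymptotically optimal for linear systems with convex costs. For nonlinear control-affine systems, \cite[Section~4]{Yang} offers an \emph{a posteriori} error bound, and recovers convergence only by passing to a nonconvex bi-level program. This paper asks what is lost by keeping to convex programs, and how much of that loss any efficient method could avoid.

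The related results fall into two groups. The first group gives guarantees for particular methods. Bertsekas~\cite{Bertsekas} proved the convergence of schemes that discretize both states and actions. Halman and Nannicini~\cite{HN} obtained a fully polynomial approximation scheme for scalar states and multidimensional actions, under linear dynamics and convex costs. Without convexity, it is natural to measure the distance from a function to its convex envelope. Aubin and Ekeland~\cite{AE} and Udell and Boyd~\cite{UB} used this distance to bound duality gaps in static problems. Lu, Song and Yang~\cite{LSY} used a similar notion of approximate convexity to bound the loss of inventory and pricing policies. A loss that is quadratic in the horizon is familiar from the analysis of approximate value iteration~\cite{SY,SL}. However, an example on which one algorithm suffers such a loss does not exclude a better algorithm. Indeed, Scherrer and Lesner~\cite{SL} removed one horizon factor in discounted problems by using nonstationary policies.

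The second group gives lower bounds for all methods. Chow and Tsitsiklis~\cite{CT} determined the oracle complexity of Lipschitz dynamic programs, with no convexity in the action. Bellare and Rogaway~\cite{BR} derived the hardness of approximating static quadratic programs from two-prover proof systems. Kane {\it et al.}~\cite{KLLM} used uniquely satisfiable formulas to show that reinforcement learning is hard even when the optimal value functions are linear in known features. We borrow this use of unique satisfiability. Their instances have exponentially many states, whereas a grid of polynomial size resolves ours. None of these results identifies the loss that can be attained in Yang's setting.

We obtain three results for Lipschitz control-affine problems on $[0,1]^n$ with horizon $K$ (Assumption~\ref{ass}), whose optimal value functions lie within $\rho$ of their convex envelopes. First, the worst-case loss of Yang's policy on fine grids is exactly $K(K+1)\rho/2$. Second, a modified algorithm attains the loss $\kappa_{n,K}\rho$ up to the discretization error, where
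\begin{equation}\label{kappa}
\kappa_{n,K}:=K+\frac{n}{n+1}\binom K2 .
\end{equation}
For fixed $n$, it solves polynomially many convex programs, and it does not need to know $\rho$. For a scalar state and a long horizon, it nearly halves the worst-case loss. Third, and this is the main result, the constant $\kappa_{n,K}$ is optimal for every fixed $n$ and $K$ unless $\mathrm{NP}=\mathrm{RP}$. The lower bound covers all randomized, history-dependent controllers that run in time polynomial in the description length and the Lipschitz constant. It holds for time-invariant systems with costs affine in the action. Under the same hypothesis, the threshold length of an efficiently computable interval containing the optimal value is $K\rho$. Thus, the unavoidable error is linear in the horizon for estimation and quadratic for control.

Section~\ref{sec:setup} describes the model and Yang's operator. The upper bounds are proved in Section~\ref{sec:upper}, and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:ex} presents a worst-case example for Yang's policy.

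\section{The Setup}\label{sec:setup}

\subsection{Notation}

Let $\X:=[0,1]^n$ and $\theta:=n/(n+1)$. Lipschitz constants refer to the $1$-norm, denoted by $\|\cdot\|$. For a continuous $v:\X\to\mathbb R$, let $\operatorname{conv}v$ be its largest convex minorant. The \emph{nonconvexity} of $v$ is
\[
\varrho(v):=\sup_{x\in\X}\,[v(x)-\operatorname{conv}v(x)].
\]
Thus, $\varrho(v)\le\rho$ if and only if $\phi\le v\le\phi+\rho$ for some convex function $\phi$.

\subsection{Control-Affine Dynamic Programs}

We study the time-invariant system
\[
x_{t+1}=f(x_t,u_t,\xi_t):=g(x_t,\xi_t)+h(x_t,\xi_t)u_t,\qquad x_t\in\X,\quad u_t\in\U\subset\mathbb R^m,
\]
where the $\xi_t$ are i.i.d.\ with values in $\{1,\dots,N\}$. The objective is to minimize the expectation of $\sum_{t=0}^{K-1}r(x_t,u_t)+q(x_K)$.

\begin{assumption}[Lipschitz control-affine model]\label{ass}
\mbox{}
\begin{enumerate}
\item The set $\U$ is nonempty, compact and convex, and $f$ takes values in $\X$.
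\item For each $x\in\X$, the function $r(x,\cdot)$ is continuous and convex.
\item There are known positive constants $L_0,\dots,L_K\le L$ such that $q$ is $L_K$-Lipschitz and, for all $x,x'\in\X$, $u\in\U$ and $t<K$,
\[
|r(x,u)-r(x',u)|+L_{t+1}\mathbb E\|f(x,u,\xi)-f(x',u,\xi)\|\le L_t\|x-x'\|.
\]
\end{enumerate}
\end{assumption}

Define
\[
(T^uv)(x):=r(x,u)+\mathbb E[v(f(x,u,\xi))],\qquad (Tv)(x):=\min_{u\in\U}(T^uv)(x).
\]
These operators are monotone and commute with the addition of constants. They map $L_{t+1}$-Lipschitz functions to $L_t$-Lipschitz functions. The optimal value functions are $v_K^\star=q$ and $v_t^\star=Tv_{t+1}^\star$. The cost-to-go of a policy $\pi$ is denoted by $v_t^\pi$, and its \emph{loss} at $x$ is $v_0^\pi(x)-v_0^\star(x)$. Throughout,
\[
\rho_t:=\varrho(v_t^\star),\qquad e_t:=\sum_{k=t+1}^K\rho_k .
\]

For statements about running time, we use \emph{polyhedral instances}. In such an instance, Assumption~\ref{ass} holds, $\U$ is given by rational linear inequalities, the $N$ probabilities are rational, and $r(x,u)=r_0(x)+r_1(x)^\top u$. The functions $g(\cdot,\xi)$, $h(\cdot,\xi)$, $r_0$, $r_1$ and $q$ are piecewise affine. They are given by circuits built from rational constants, sums, maxima and multiplications by rational constants. The $L_t$ are integers written in unary, so a polynomial-time algorithm may use a grid whose size is polynomial in $L$.

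A \emph{polynomial-time controller} is a randomized algorithm that receives an instance and a rational initial state, and then alternately outputs $u_t$ and reads $x_{t+1}$. Its total running time is polynomial in the length of its initial input. Its cost is averaged over the disturbances and its own random choices.

\subsection{The Convex Bellman Operator}

Fix a positive integer $R$. The set of nodes is $\Nd:=\{0,1/R,\dots,1\}^n$, and the grid cells have diameter $\delta:=n/R$. For a function $v$ defined at least on $\Nd$, let
\begin{equation}\label{C}
(Cv)(y):=\min\Big\{\sum_{z\in\Nd}\gamma_zv(z):\ \gamma\ge0,\ \sum_{z\in\Nd}\gamma_z=1,\ \sum_{z\in\Nd}\gamma_zz=y\Big\},\qquad y\in\X .
\end{equation}
The approximate Bellman operator of~\cite{Yang} is $\hat Tv:=T(Cv)$. Evaluating it at one state is a convex program in the action and the weights. Yang's approximate value functions are $\hat v_K=q$ and $\hat v_t=\hat T\hat v_{t+1}$. His policy $\hat\pi_t(x)$ selects an optimal action in the program for $(\hat T\hat v_{t+1})(x)$.

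\begin{lemma}\label{lem:C}
The operator $C$ is monotone and commutes with the addition of constants. Moreover:
\begin{enumerate}
\item $Cv$ is the largest convex function on $\X$ that is at most $v$ on $\Nd$, and $C(Cv)=Cv$.
\item If $v$ is $L$-Lipschitz on $\Nd$, then $Cv$ is $L$-Lipschitz on $\X$.
\item If $v$ is $L$-Lipschitz on $\X$, then $v-\varrho(v)\le Cv\le v+L\delta$ on $\X$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:C}.

\section{Achievable Loss}\label{sec:upper}

\subsection{An A Priori Bound for Yang's Policy}

We start by combining Lemma~\ref{lem:C} with the usual argument for greedy policies (cf.~\cite{SY}). The upper bound in \eqref{bracket} is already in~\cite{Yang}.

\begin{proposition}\label{prop:yang}
Under Assumption~\ref{ass}, we have on $\X$
\begin{gather}
v_t^\star-e_t\le\hat v_t\le v_t^\star+(K-t)L\delta,\qquad t=0,\dots,K,\label{bracket}\\
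v_0^{\hat\pi}-v_0^\star\le\sum_{t=1}^Kt\rho_t+\frac{K(K+1)}2L\delta .\label{yangloss}
\end{gather}
\end{proposition}

\begin{proof}
The bounds \eqref{bracket} hold for $t=K$. If they hold for some $t\ge1$, then Lemma~\ref{lem:C} gives
\[
v_t^\star-e_{t-1}\le C\hat v_t\le v_t^\star+(K-t+1)L\delta .
\]
Applying $T$ yields \eqref{bracket} for $t-1$. For $u=\hat\pi_{t-1}(x)$, the same inequalities give
\[
(T^uv_t^\star)(x)\le\hat v_{t-1}(x)+e_{t-1}\le v_{t-1}^\star(x)+e_{t-1}+(K-t+1)L\delta .
\]
We take expectations along the trajectory of $\hat\pi$ and sum over $t$. Since $\sum_{t=1}^Ke_{t-1}=\sum_{t=1}^Kt\rho_t$, we obtain \eqref{yangloss}.
\end{proof}

\subsection{A Modified DP Algorithm}

Yang's policy treats $C\hat v_t$ as its estimate of $Cv_t^\star$. More information is available. If a policy for the remaining stages has a small loss, then a high cost of that policy at some state implies a high optimal cost there. Convexity then restricts $Cv_t^\star$ at other states as well. We therefore consider all convex functions consistent with this information, and take their pointwise minimum. The next lemma is the source of the factor $\theta$.

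\begin{lemma}\label{lem:floor}
Let $\mathcal F\subset\mathbb R^{\Nd}$ be nonempty and compact. Suppose that $\phi=C\phi$ and $|\phi-\phi'|\le w$ on $\Nd$ for all $\phi,\phi'\in\mathcal F$. Then, $\psi(x):=\min_{\phi\in\mathcal F}\phi(x)$ satisfies
\[
\psi\le C\psi+\theta w\quad\text{on }\Nd .
\]
\end{lemma}

\begin{proof}
Fix $x\in\Nd$. A basic optimal solution of \eqref{C} has at most $n+1$ nonzero weights. Thus, there are nodes $z_0,\dots,z_n$ and convex weights $\gamma_0,\dots,\gamma_n$ with
\[
x=\sum_j\gamma_jz_j,\qquad (C\psi)(x)=\sum_j\gamma_j\psi(z_j),\qquad \gamma_0\ge\frac1{n+1}.
\]
Choose $\phi\in\mathcal F$ such that $\phi(z_0)=\psi(z_0)$. Since $\phi\le\psi+w$ at the other nodes,
\[
\psi(x)\le\phi(x)\le\sum_j\gamma_j\phi(z_j)\le(C\psi)(x)+(1-\gamma_0)w\le (C\psi)(x)+\theta w.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} maintains an upper bound $W_t$ on the cost-to-go of the policy under construction. For $e,\tau\ge0$, let $\mathcal F_t(e,\tau)$ be the set of $L$-Lipschitz functions $\phi:\Nd\to\mathbb R$ such that
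\begin{equation}\label{F}
\phi=C\phi,\qquad C\hat v_t-KL\delta\le\phi\le C\hat v_t+e,\qquad \phi\ge W_t-\tau\qquad\text{on }\Nd .
\end{equation}
By linear programming duality, $\phi=C\phi$ on $\Nd$ if and only if there are vectors $a_z\in\mathbb R^n$ with $\phi(z')\ge\phi(z)+a_z^\top(z'-z)$ for all $z,z'\in\Nd$. Hence, $\mathcal F_t(e,\tau)$ is a polytope, and minimizing $\phi(x)$ over it is a linear program with $O(|\Nd|^2)$ constraints. The appropriate $e$ and $\tau$ are unknown, so we try all values in
\[
\mathcal E:=\{jL\delta:\ j=0,1,\dots,9K^2R\}.
\]

\begin{algorithm}[t]
Compute $\hat v_1,\dots,\hat v_K$ on $\Nd$, and set $W_K:=q$\;
\For{$t=K,K-1,\dots,1$}{
\ForEach{$(e,\tau)\in\mathcal E^2$ with $\mathcal F_t(e,\tau)\ne\emptyset$}{
Compute $\psi(x):=\min\{\phi(x):\phi\in\mathcal F_t(e,\tau)\}$ for each $x\in\Nd$\;
For each $x\in\Nd$, record an optimal action for $(\hat T\psi)(x)$ as a candidate at $x$\;
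}
For each $x\in\Nd$, let $u_x$ be a candidate at $x$ with the least $(T^{u}W_t)(x)$\;
Set $W_{t-1}(y):=\min_{x\in\Nd}[(T^{u_x}W_t)(x)+L_{t-1}\|y-x\|]$ for $y\in\X$\;
Set $\pi_{t-1}(y):=u_x$, where $x$ is the first node attaining this minimum\;
}
\caption{DP with consistent convex functions}\label{alg}
\end{algorithm}

\subsection{Error Bound}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass}, the policy $\pi$ of Algorithm~\ref{alg} is well defined, and on $\X$
\[
v_0^\pi-v_0^\star\le\sum_{t=1}^K\big[1+\theta(t-1)\big]\rho_t+K(K+7)L\delta .
\]
In particular, its loss is at most $\kappa_{n,K}\rho+K(K+7)L\delta$ if $\rho_t\le\rho$ for all $t$.
\end{theorem}

\begin{proof}
Let $E_K:=0$ and
\[
E_{t-1}:=E_t+\rho_t+\theta e_t+(K+7)L\delta .
\]
Then, $E_0$ is the claimed bound. We show by backward induction that $W_t$ is $L_t$-Lipschitz and
\begin{equation}\label{ind}
v_t^\pi\le W_t\le v_t^\star+E_t\quad\text{on }\X .
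\end{equation}
This is clear for $t=K$. Assume it for some $t\ge1$.

Obtain $e$ and $\tau$ by rounding $e_t$ and $E_t+\rho_t$, respectively, up to multiples of $L\delta$. Since $\rho_k\le nL$ and $L\delta\le nL$, both $e_t$ and $E_t+\rho_t$ are at most $E_0\le9K^2nL=\max\mathcal E$. Thus, $e,\tau\in\mathcal E$.

The restriction of $Cv_t^\star$ to $\Nd$ belongs to $\mathcal F_t(e,\tau)$. Indeed, Lemma~\ref{lem:C} gives the Lipschitz property and the first condition in \eqref{F}. The second condition follows by applying $C$ to \eqref{bracket}. The third holds because $W_t\le v_t^\star+E_t\le Cv_t^\star+\rho_t+E_t$. In particular, every node has a candidate.

Let $\psi$ be the function computed for this pair $(e,\tau)$. Since $\psi\le Cv_t^\star$ on $\Nd$,
\begin{equation}\label{psiup}
C\psi\le Cv_t^\star\le v_t^\star+L\delta\quad\text{on }\X .
\end{equation}
By \eqref{F} and Lemma~\ref{lem:floor}, we have $W_t\le\psi+\tau\le C\psi+\tau+\theta(e+KL\delta)$ on $\Nd$. The function $\psi$ is a minimum of $L$-Lipschitz functions, so $C\psi$ is $L$-Lipschitz, as is $W_t$. Passing from the nodes to $\X$ therefore costs at most $2L\delta$, and
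\begin{equation}\label{psilow}
W_t\le C\psi+E_t+\rho_t+\theta e_t+(K+4)L\delta=C\psi+E_{t-1}-3L\delta\quad\text{on }\X .
\end{equation}
Let $u$ be the candidate that $\psi$ produces at a node $x$. By the choice of $u_x$, followed by \eqref{psilow} and \eqref{psiup},
\[
(T^{u_x}W_t)(x)\le(T^uW_t)(x)\le(\hat T\psi)(x)+E_{t-1}-3L\delta\le v_{t-1}^\star(x)+E_{t-1}-2L\delta .
\]
Taking a node within distance $\delta$ of $y$ gives $W_{t-1}(y)\le v_{t-1}^\star(y)+E_{t-1}$.

By construction, $W_{t-1}$ is $L_{t-1}$-Lipschitz. Finally, if $x$ is the node used by $\pi_{t-1}$ at $y$, then
\[
v_{t-1}^\pi(y)\le(T^{u_x}W_t)(y)\le(T^{u_x}W_t)(x)+L_{t-1}\|y-x\|=W_{t-1}(y).
\]
This proves \eqref{ind} for $t-1$.
\end{proof}

The algorithm solves $O(K^5R^2|\Nd|)$ convex programs, and $R=\lceil nK(K+7)L/\epsilon\rceil$ makes the discretization error at most $\epsilon$. For polyhedral instances, all these programs are linear. Hence, for fixed $n$, $K$ and $\epsilon$, the algorithm gives a polynomial-time controller with loss at most $\kappa_{n,K}\rho+\epsilon$. Likewise, given $\rho$, the bounds \eqref{bracket} locate $v_0^\star(x)$ in an interval of length $K\rho+\epsilon$ in polynomial time.

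\section{Unavoidable Loss}\label{sec:lower}

We now show that both guarantees are optimal. In this section, $n$, $K$ and a rational $\eta\in(0,1)$ are fixed, and ``polynomial'' refers to the size of the input Boolean circuits.

The reduction builds a control problem from many smaller ones, called \emph{tasks}, each of which encodes a circuit. When the input circuit has a unique satisfying assignment, a task lasting $d$ stages has optimal cost close to $0$ or $d$, and all value functions have nonconvexity at most about one. When the input circuit is unsatisfiable, the same task costs at least about $\kappa_{n,d}$. The bound on the nonconvexity is needed only in the first case, because no controller can beat the optimal cost in the second.

\subsection{From Circuits to Action Sets}

Let $\Delta$ be the probability simplex in $\mathbb R^{n+1}$, with vertices $\mathbf e_0,\dots,\mathbf e_n$, and let
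\[
\mu(\lambda):=(n+1)\min_a\lambda_a,\qquad\lambda\in\Delta .
\]
This function takes values in $[0,1]$. It equals one at the center of $\Delta$ and zero on its boundary.

\begin{lemma}\label{lem:poly}
Given a Boolean circuit $\Gamma$, one can construct in polynomial time a rational polytope $P\ni0$, described by inequalities, affine maps $\lambda^1,\dots,\lambda^S:P\to\Delta$, and circuits $A_1,\dots,A_S$ with the same inputs as $\Gamma$ and values in $\{0,\dots,n\}$, such that:
\begin{enumerate}
\item If $\Gamma(\sigma)=1$, then some $u\in P$ satisfies $\lambda^s(u)=\mathbf e_{A_s(\sigma)}$ for all $s$.
\item If $\Gamma$ is unsatisfiable, then $\frac1S\sum_s\mu(\lambda^s(u))\ge1-\eta$ for all $u\in P$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:poly} derives this lemma from the hardness of Label Cover.

\subsection{Construction of the Control Problem}

The input consists of two circuits, $\Gamma$ and $\Phi$.

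\paragraph{Tasks.}
The tasks form a rooted tree. Each task $\nu$ has a height $d(\nu)$ and a circuit $\Gamma_\nu$. The root has height $K$ and circuit $\Gamma$, and the leaves have height zero. If $d(\nu)\ge1$, apply Lemma~\ref{lem:poly} to $\Gamma_\nu$ to obtain $P_\nu$, $S_\nu$, $\lambda^{\nu,s}$ and $A_{\nu,s}$. The children of $\nu$ have height $d(\nu)-1$, and they are:
\begin{itemize}
\item a task $\nu_{s,a}$ with circuit $\Gamma_\nu\wedge[A_{\nu,s}=a]$, for each $s\le S_\nu$ and $a\in\{0,\dots,n\}$;
\item a task $\nu'$ with circuit $\Gamma_\nu$;
\item a task $\nu^\circ$ with circuit $\Phi$.
\end{itemize}
Since $K$ is fixed, the tree and all its data can be constructed in polynomial time.

\paragraph{States.}
For a positive integer $Q$, let $\mathcal H$ consist of the affine functions $x_i-k/Q$ and $x_i-x_j-k/Q$, where $i<j$ and $k\in\{-Q,\dots,Q\}$. Their zero sets divide $\X$ into the simplices of the standard Freudenthal--Kuhn triangulation. Each simplex has an edge of length $1/Q$ parallel to each coordinate axis. Let $\chi_z$ be the piecewise affine function that equals one at the vertex $z$ and zero at all other vertices. Explicitly,
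\[
\chi_z(x)=\max\Big\{0,\ 1-\max_{0\le i\le n}w_i+\min_{0\le i\le n}w_i\Big\},\qquad w_0:=0,\quad w_i:=Q(x_i-z_i).
\]

For each nonleaf task $\nu$ and each $s\le S_\nu$, choose a simplex $\mathcal C_{\nu,s}$ and number its vertices $0,\dots,n$. With $Q$ polynomially large, these closed simplices can be chosen pairwise disjoint and avoiding both the origin and $\bar x:=(1,\dots,1)$. Assign a task $\nu(z)$ to every vertex $z$ as follows. Vertex $a$ of $\mathcal C_{\nu,s}$ receives $\nu_{s,a}$, and $\bar x$ receives the root. All other vertices, including the origin, receive one fixed leaf.

On $\mathcal C_{\nu,s}$, let $\mu_{\nu,s}(x)$ be the value of $\mu$ at the barycentric coordinates of $x$. Extend $\mu_{\nu,s}$ by zero to a continuous function on $\X$. Writing $\mathbf 1_\nu$ for the unit mass at $\nu$, define
\begin{align}
\omega(x)&:=\sum_z\chi_z(x)\mathbf 1_{\nu(z)}+\sum_{\nu,s}\frac{\mu_{\nu,s}(x)}{n+1}\Big(\mathbf 1_{\nu'}+n\mathbf 1_{\nu^\circ}-\sum_{a=0}^n\mathbf 1_{\nu_{s,a}}\Big),\label{omega}\\
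\ell(x)&:=\sum_{\nu,s}b_{d(\nu)}\,\mu_{\nu,s}(x),\qquad b_d:=1+\theta(d-1).\nonumber
\end{align}
On $\mathcal C_{\nu,s}$, each barycentric coordinate is at least $\mu_{\nu,s}/(n+1)$. Thus, $\omega(x)$ is a probability vector on the tasks. For $x\in\mathcal C_{\nu,s}$, it is supported on the children of $\nu$. Note also that $b_1+\dots+b_K=\kappa_{n,K}$.

For a real function $G$ on the tasks, put
\[
F_G(x):=\ell(x)+\sum_\nu\omega_\nu(x)G(\nu),\qquad I_G(x):=\sum_z\chi_z(x)G(\nu(z)).
\]
By \eqref{omega},
\begin{equation}\label{beta}
F_G=I_G+\sum_{\nu,s}\beta_G(\nu,s)\mu_{\nu,s},\qquad
\beta_G(\nu,s):=b_{d(\nu)}+\frac{G(\nu')+nG(\nu^\circ)-\sum_aG(\nu_{s,a})}{n+1}.
\end{equation}
The nonconvexity of the interpolant $I_G$ will be absorbed by
\[
D(x):=4K^2Q\sum_{H\in\mathcal H}|H(x)|,
\]
which is affine on each simplex.

\begin{lemma}\label{lem:D}
If $|G|\le2K^2$, then $D+I_G$ is convex on $\X$.
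\end{lemma}

\begin{proof}
On each simplex, a partial derivative of $I_G$ is $Q$ times a difference of two vertex values. Its magnitude is thus at most $4K^2Q$. Cross an interior facet contained in $\{H=0\}$ from $H<0$ to $H>0$. By continuity, the gradient of $I_G$ jumps by $c\nabla H$ for some $c$, and $|c|\le8K^2Q$ because $\nabla H$ has an entry equal to one. The gradient of $D$ jumps by $8K^2Q\nabla H$. Hence, $D+I_G$ is convex along every segment that avoids the faces of codimension two or more. By continuity, it is convex along every segment.
\end{proof}

\paragraph{Actions and costs.}
Let $\U$ be the product of the polytopes $P_\nu$ over the nonleaf tasks. For such a task, let $y_{\nu,s}(u)$ be the point of $\mathcal C_{\nu,s}$ with barycentric coordinates $\lambda^{\nu,s}(u_\nu)$. For a leaf, set $S_\nu:=1$ and $y_{\nu,1}(u):=0$. We first consider an \emph{ideal system}, which moves from $x$ to $y_{\nu,s}(u)$ with probability
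\[
p_{\nu,s}(x):=\omega_\nu(x)/S_\nu .
\]
These state-dependent probabilities will be replaced by i.i.d.\ disturbances in Section~\ref{sec:iid}. The costs are
\begin{equation}\label{costs}
r(x,u):=D(x)+\ell(x)-\sum_{\nu,s}p_{\nu,s}(x)D(y_{\nu,s}(u)),\qquad q:=D+F_{G_0}.
\end{equation}
The cost $r$ is affine in $u$ because each $y_{\nu,s}(u)$ stays in a single simplex. The function $G_0$ is zero at the root and at the leaves. For $d(\nu)\ge2$, it is defined on the children of $\nu$ by
\begin{equation}\label{G0}
G_0(\nu_{s,a})=G_0(\nu'):=G_0(\nu),\qquad G_0(\nu^\circ):=G_0(\nu)-b_{d(\nu)}/\theta .
\end{equation}
Thus, $|G_0|\le2K^2$, and $\beta_{G_0}(\nu,s)=0$ whenever $d(\nu)\ge2$. This choice controls the value functions at states whose tasks cannot be completed in the remaining time.

\subsection{Value Functions of the Ideal System}

Different tasks use different blocks of the action, and the $D$ terms in \eqref{costs} telescope. Therefore, the optimal value function of the ideal system with $k$ stages to go is $V_k=D+F_{G_k}$, where
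\begin{equation}\label{rec}
G_k(\nu):=\min_{u\in\U}\frac1{S_\nu}\sum_{s=1}^{S_\nu}F_{G_{k-1}}(y_{\nu,s}(u)),\qquad k=1,\dots,K.
\end{equation}
The origin carries a leaf, so every $G_k$ vanishes at the leaves. Since $0\le\ell\le K$, we also have $|G_k|\le3K^2$. Let
\[
\bar G(\nu):=\begin{cases}0&\text{if $\Gamma_\nu$ is satisfiable},\\ d(\nu)&\text{otherwise}.\end{cases}
\]

\begin{lemma}\label{lem:values}
The following hold for $k=0,\dots,K$.
\begin{enumerate}
\item If $d(\nu)>k$, then $G_k(\nu)=G_0(\nu)$.
\item Suppose that $\Phi$ has exactly one satisfying assignment and $\Gamma$ has at most one. Then,
\begin{equation}\label{Gbar}
\bar G(\nu)-d(\nu)\eta\le G_k(\nu)\le\bar G(\nu)\quad\text{if }d(\nu)\le k,
\end{equation}
and $\varrho(V_k)\le1+K\eta$.
\item Suppose that $\Phi$ and $\Gamma$ are unsatisfiable. Then, $G_k(\nu)\ge(1-\eta)\sum_{j=1}^{d(\nu)}b_j$ if $d(\nu)\le k$.
\end{enumerate}
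\end{lemma}

\begin{proof}
The assertions about $G_k$ hold for $k=0$ and for leaves. We prove them by induction on $k$ for a task $\nu$ of height $d\ge1$.

1) If $d>k\ge1$, then $G_{k-1}=G_0$ on the children of $\nu$. By \eqref{beta} and \eqref{G0}, $F_{G_{k-1}}$ equals the constant $G_0(\nu)$ on every $\mathcal C_{\nu,s}$. The claim follows from \eqref{rec}.

2) Every circuit in the tree is obtained from $\Gamma$ or $\Phi$ by adding conditions on the same inputs. It therefore has at most one satisfying assignment. If $\Gamma_\nu$ is satisfied by $\sigma$, then the circuit of $\nu_{s,a}$ is satisfiable exactly when $a=A_{\nu,s}(\sigma)$. If $\Gamma_\nu$ is unsatisfiable, so are the circuits of $\nu'$ and all the $\nu_{s,a}$. In both cases, $\bar G(\nu^\circ)=0$ and
\[
\sum_{a=0}^n\bar G(\nu_{s,a})=\bar G(\nu')+n\bar G(\nu^\circ)+n(d-1).
\]
Consequently,
\begin{equation}\label{one}
\beta_{\bar G}(\nu,s)=b_d-\theta(d-1)=1 .
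\end{equation}
In barycentric coordinates on $\mathcal C_{\nu,s}$, this gives
\[
F_{\bar G}=\begin{cases}
(d-1)\big(1-\lambda_{A_{\nu,s}(\sigma)}\big)+\mu(\lambda)&\text{if }\Gamma_\nu(\sigma)=1,\\
(d-1)+\mu(\lambda)&\text{if $\Gamma_\nu$ is unsatisfiable}.
\end{cases}
\]
By Lemma~\ref{lem:poly}, the minimum in \eqref{rec}, with $F_{\bar G}$ in place of $F_{G_{k-1}}$, is zero in the first case. It lies in $[d-\eta,d]$ in the second. When $d\le k$, the induction hypothesis for the children gives $F_{\bar G}-(d-1)\eta\le F_{G_{k-1}}\le F_{\bar G}$ on these simplices. This proves \eqref{Gbar}.

To bound $\varrho(V_k)$, let $\tilde G$ equal $\bar G$ on the tasks of height at most $k$, and $G_0$ on the others. Siblings have the same height, so \eqref{G0} and \eqref{one} show that every $\beta_{\tilde G}(\nu,s)$ is zero or one. By 1) and \eqref{Gbar}, $\tilde G-K\eta\le G_k\le\tilde G$. Since the simplices $\mathcal C_{\nu,s}$ are disjoint, \eqref{beta} yields
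\[
D+I_{\tilde G}-K\eta\le V_k\le D+I_{\tilde G}+1\quad\text{on }\X .
\]
The function $D+I_{\tilde G}$ is convex by Lemma~\ref{lem:D}, and the bound follows.

3) All circuits in the tree are now unsatisfiable. When $d\le k$, the induction hypothesis and the definition of $F_G$ give
\[
F_{G_{k-1}}\ge b_d\,\mu_{\nu,s}+(1-\eta)\sum_{j=1}^{d-1}b_j\quad\text{on }\mathcal C_{\nu,s}.
\]
Averaging over $s$ and applying Lemma~\ref{lem:poly} completes the induction.
\end{proof}

\subsection{Independent Disturbances and the Lower Bound}\label{sec:iid}

\begin{proposition}\label{prop:red}
From $\Gamma$ and $\Phi$, one can construct in polynomial time a polyhedral instance with polynomially bounded costs such that $|v_{K-k}^\star-V_k|\le\eta$ on $\X$ for $k=0,\dots,K$.
\end{proposition}

\begin{proof}
Keep $\U$, $r$ and $q$ as above. Let $B$ be the number of pairs $(\nu,s)$, including those of the leaves. In a fixed order, divide $[0,1]$ into consecutive intervals $J_{\nu,s}(x)$ of lengths $p_{\nu,s}(x)$. Let $\xi$ be uniform on $\{1,\dots,N\}$, and set
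\[
f(x,u,j):=\sum_{\nu,s}w^j_{\nu,s}(x)\,y_{\nu,s}(u),\qquad
w^j_{\nu,s}(x):=N\cdot\operatorname{length}\Big(J_{\nu,s}(x)\cap\Big[\frac{j-1}N,\frac jN\Big]\Big).
\]
For each $j$, the weights sum to one. Thus, $f$ takes values in $\X$, and it is affine in $u$. Moreover, $\frac1N\sum_jw^j_{\nu,s}=p_{\nu,s}$. For each $x$ and all but at most $B$ indices $j$, a single weight equals one. Therefore, if $\max v-\min v\le\Omega$, then
\[
\Big|\mathbb E[v(f(x,u,\xi))]-\sum_{\nu,s}p_{\nu,s}(x)v(y_{\nu,s}(u))\Big|\le\frac{B\Omega}N
\]
for all $x$ and $u$. Since $|G_k|\le3K^2$ and $D$ is polynomially bounded, one polynomial $\Omega$ serves for all the $V_k$. Take $N:=\lceil KB\Omega/\eta\rceil$. Then, $|TV_{k-1}-V_k|\le\eta/K$. As $v_K^\star=V_0$ and $T$ is nonexpansive in the sup norm, the claimed estimate follows.

All the functions of $x$ used in the construction have polynomial-size circuits of the permitted form. Their ranges and Lipschitz constants are polynomially bounded. In particular, $q$, $r(\cdot,u)$ and $f(\cdot,u,j)$ have a common polynomial Lipschitz bound $L'$, which we take to be an integer. Assumption~\ref{ass} holds with $L_K:=L'$ and $L_t:=L'(1+L_{t+1})$. These constants are polynomially bounded because $K$ is fixed.
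\end{proof}

We use the theorem of Valiant and Vazirani~\cite{VV} in the following form. If a randomized polynomial-time algorithm distinguishes, with error probability at most $1/3$, circuits with exactly one satisfying assignment from unsatisfiable circuits, then $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix integers $n,K\ge1$ and rationals $\rho,\epsilon>0$. Consider the polyhedral instances with state dimension $n$, horizon $K$, and $\varrho(v_t^\star)\le\rho$ for $t=0,\dots,K$, with initial state $\bar x=(1,\dots,1)$. Unless $\mathrm{NP}=\mathrm{RP}$:
\begin{enumerate}
\item No polynomial-time controller has loss at most $\kappa_{n,K}\rho-\epsilon$ on all these instances.
\item No randomized polynomial-time algorithm returns, on all these instances, an interval of length at most $K\rho-\epsilon$ that contains $v_0^\star(\bar x)$ with probability at least $2/3$.
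\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha:=\rho/(1+(K+2)\eta)$, and choose $\eta$ so small that
\begin{equation}\label{eta}
\alpha[(1-\eta)\kappa_{n,K}-2\eta]\ge\kappa_{n,K}\rho-\epsilon/2,\qquad
\alpha[K-(K+2)\eta]>K\rho-\epsilon .
\end{equation}
Take the instance of Proposition~\ref{prop:red}, and multiply its costs by $\alpha$, adjusting the $L_t$ accordingly. Put $Z:=v_0^\star(\bar x)-\alpha D(\bar x)$. Since $\bar x$ carries the root, $V_K(\bar x)-D(\bar x)$ is the value of $G_K$ at the root. Lemma~\ref{lem:values} and Proposition~\ref{prop:red} give the following two facts.
\begin{itemize}
\item[(a)] Suppose that $\Phi$ has exactly one satisfying assignment and $\Gamma$ has at most one. Then, $\varrho(v_t^\star)\le\rho$ for all $t$. Moreover, $Z\le\alpha\eta$ if $\Gamma$ is satisfiable, and $Z\ge\alpha[K-(K+1)\eta]$ otherwise.
\item[(b)] If $\Phi$ and $\Gamma$ are unsatisfiable, then $Z\ge\alpha[(1-\eta)\kappa_{n,K}-\eta]$.
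\end{itemize}

Suppose that a controller as in 1) exists. Given a circuit $\Phi$ with at most one satisfying assignment, set $\Gamma:=\Phi$ and run the controller from $\bar x$. If it exceeds its time bound or returns an infeasible action, use the action $0\in\U$ from then on. This defines an admissible policy for every $\Phi$. If $\Phi$ is satisfiable, then (a) shows that its expected cost is at most
\[
\alpha D(\bar x)+\alpha\eta+\kappa_{n,K}\rho-\epsilon .
\]
If $\Phi$ is unsatisfiable, its expected cost is at least $v_0^\star(\bar x)$. By (b) and \eqref{eta}, this exceeds the displayed number by at least $\epsilon/2$. The costs are polynomially bounded. Hence, by Chebyshev's inequality, polynomially many independent simulations distinguish the two cases with error probability at most $1/3$. It follows that $\mathrm{NP}=\mathrm{RP}$.

For 2), let $\Phi$ be a fixed circuit with one satisfying assignment, and let the input $\Gamma$ have at most one. By (a) and \eqref{eta}, an interval of length at most $K\rho-\epsilon$ cannot meet both possible ranges of $v_0^\star(\bar x)$. It therefore decides whether $\Gamma$ is satisfiable, and again $\mathrm{NP}=\mathrm{RP}$.
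\end{proof}

\begin{remark}[Role of the Lipschitz constant]
The quadratic term requires $L$ to grow with the instance. Suppose that $\psi$ in Algorithm~\ref{alg} ranges instead over an $L\delta$-net of all $L$-Lipschitz functions on $\Nd$, modulo constants. One of these is within $L\delta$ of $v_t^\star$, up to a constant. It satisfies $v_t^\star-\rho_t-L\delta\le C\psi\le v_t^\star+2L\delta$, and the induction in Theorem~\ref{thm:upper} gives the loss $K\rho+O(KL\delta)$. The net is exponentially large in $|\Nd|$, but it has constant size when $n$, $K$, $L$ and the accuracy are fixed.
\end{remark}

\section{A Worst-Case Example for Yang's Policy}\label{sec:ex}

The bound \eqref{yangloss} exceeds that of Theorem~\ref{thm:upper} when $K\ge2$ and $\rho_t\equiv\rho>0$, apart from the discretization terms. The following example shows that this gap belongs to the policy and cannot be removed by a better analysis.

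\begin{proposition}\label{prop:ex}
For all $n,K\ge1$ and $\rho,\epsilon>0$, there is a deterministic problem with a scalar action that satisfies Assumption~\ref{ass} and $\rho_t\le\rho$ for all $t$, with the following property. From a fixed initial state, Yang's policy has loss at least $K(K+1)\rho/2-\epsilon$ whenever $R$ is a multiple of $K+1$.
\end{proposition}

\begin{proof}
First let $n=1$, and rescale the state space to $[0,K+1]$, so that all its integers are nodes. Fix $\eta\in(0,1)$. Define $V$, $g$ and $h$ by linear interpolation of the following values, where $k=2,\dots,K+1$:
\[
\begin{array}{c|ccccc}
x&0&1-\eta&1&k-\eta&k\\ \hline
V&0&1&0&k&k-1\\
g&0&0&0&k-1-\eta&k-1-\eta\\
h&0&0&0&-(k-1-\eta)&0
\end{array}
\]
Let $\U:=[0,1]$ and $f(x,u):=g(x)+h(x)u$. The costs are $q:=V$ and $r(x,u):=c(x)+\eta u$, where
\[
c(x):=V(x)-\min_{u\in\U}[\eta u+V(f(x,u))].
\]
All the data are Lipschitz, and $TV=V$. Thus, $v_t^\star=V$ for all $t$. Inspecting the breakpoints gives $0\le V(x)-\max\{x-1,0\}\le1+\eta$, so $\varrho(V)\le1+\eta$.

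We claim that $V\circ g\le V$. This is immediate on $[0,1]$ and on each $[k-\eta,k]$. On $[k-1,k-\eta]$, the function $V$ is affine and $V\circ g$ is convex, so the claim follows from its validity at the endpoints. Hence, $c\ge V-V\circ g\ge0$, and all the $\hat v_t$ are nonnegative. At the integers, $h=0$ and $V\circ g=V$, so $c=0$.

Next, $C\hat v_t=0$ on $[0,K+1-t]$. For $t=K$, this follows from $V(0)=V(1)=0$. If it holds for some $t\ge1$, then the action $u=0$ shows that $\hat v_{t-1}(0)=\hat v_{t-1}(K+2-t)=0$. Convexity and nonnegativity give the assertion for $t-1$.

Start from $x_0=K+1-\eta$. At $x_{t-1}=K+2-t-\eta$, all successors lie in $[0,K+1-t]$. Yang's program thus minimizes $c(x_{t-1})+\eta u$, selects $u=0$, and moves to $x_t=K+1-t-\eta$. On the other hand, the action $u=1$ leads to the origin, which shows that $c(x_{t-1})\ge V(x_{t-1})-\eta$. Therefore,
\[
v_0^{\hat\pi}(x_0)-v_0^\star(x_0)\ge\sum_{t=1}^KV(x_t)-K\eta=\frac{K(K+1)}2-K\eta .
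\]
Multiply the costs by $\rho/(1+\eta)$ and take $\eta$ small. For $n>1$, let the data depend only on the first coordinate, and let $f$ set the other coordinates to zero. The same argument applies on the first coordinate axis.
\end{proof}

\section{Conclusions}

We have studied Lipschitz control-affine problems on a cube whose optimal value functions have nonconvexity at most $\rho$. For every fixed state dimension and horizon, and assuming $\mathrm{NP}\ne\mathrm{RP}$, Yang's value approximation is worst-case optimal among polynomial-time methods. His policy can be improved by exactly $\binom K2\rho/(n+1)$ in the worst case, and convex programs suffice for the whole improvement. The lower bound uses many action coordinates and many disturbance values. It does not determine the attainable loss when either number is small.

\appendix

\section{Proof of Lemma~\ref{lem:C}}\label{app:C}

\begin{proof}
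Monotonicity and commutation with constants follow from \eqref{C}. Mixing feasible weights shows that $Cv$ is convex, and a unit weight shows that $Cv\le v$ on $\Nd$. If $\phi$ is convex and $\phi\le v$ on $\Nd$, then Jensen's inequality gives $\phi\le Cv$. This maximality and monotonicity imply $C(Cv)=Cv$, which proves 1).

For 2), let $y'\in\X$ be obtained from $y\in\X$ by increasing the $i$th coordinate by $a>0$. Let $\gamma$ be optimal for $(Cv)(y)$. Write $z^+$ for the node $z$ with its $i$th coordinate replaced by one, and put $\alpha:=a/(1-y_i)\in(0,1]$. Then, $y'=\sum_z\gamma_z[(1-\alpha)z+\alpha z^+]$, and hence
\[
(Cv)(y')\le(Cv)(y)+\alpha L\sum_z\gamma_z(1-z_i)=(Cv)(y)+La .
\]
The same argument with the face $x_i=0$ gives $(Cv)(y)\le(Cv)(y')+La$. Changing one coordinate at a time proves 2).

For 3), part 1) gives $Cv\ge\operatorname{conv}v\ge v-\varrho(v)$. Representing $y$ by the corners of a grid cell containing it gives $(Cv)(y)\le v(y)+L\delta$.
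\end{proof}

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We use the following standard consequence of the PCP theorem~\cite{ALMSS,Dinur} and parallel repetition~\cite{Raz}. For every $\zeta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from Boolean circuits $\Gamma$ to bipartite multigraphs, with a function $\varphi_e:\Sigma\to\Sigma$ on each edge $e=(i,j)$. A labeling $(l_i)$ of the vertices \emph{satisfies} $e$ if $\varphi_e(l_i)=l_j$. The map has two properties:
\begin{itemize}
\item From any $\sigma$ with $\Gamma(\sigma)=1$, one can compute in polynomial time a labeling $(l_i(\sigma))$ that satisfies all edges.
\item If $\Gamma$ is unsatisfiable, no labeling satisfies more than a fraction $\zeta$ of the edges.
\end{itemize}
The first property is the usual constructive form of completeness: the PCP proof is computed from $\sigma$, and parallel repetition only forms tuples of labels. The encoding of prover strategies by a polytope below follows the approach of~\cite{BR}. The averaging over all colorings of the alphabet is the long code of~\cite{BGS}.

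\begin{proof}
Take $\zeta:=(\eta/(n+1))^2$. Let $P$ consist of the nonnegative vectors $(u_{i,l})$, indexed by vertices and labels, such that
\[
\sum_lu_{i,l}\le1\ \text{ for each vertex }i,\qquad
u_{j,l}=\sum_{l':\,\varphi_e(l')=l}u_{i,l'}\ \text{ for each edge }e=(i,j)\text{ and }l\in\Sigma .
\]
Clearly, $0\in P$. Let $s$ range over the pairs consisting of an edge $e=(i,j)$ and a coloring $c:\Sigma\to\{0,\dots,n\}$. There are polynomially many such pairs because $\Sigma$ is fixed. With $\bar\lambda$ denoting the center of $\Delta$, put
\[
\lambda^s(u):=\bar\lambda+\sum_lu_{j,l}(\mathbf e_{c(l)}-\bar\lambda)\in\Delta,\qquad A_s(\sigma):=c(l_j(\sigma)).
\]
The labeling algorithm yields a polynomial-size circuit for $A_s$, whose output is immaterial when $\Gamma(\sigma)=0$. If $\Gamma(\sigma)=1$, then the indicator vector of the labeling $(l_i(\sigma))$ lies in $P$ and proves 1).

Now let $\Gamma$ be unsatisfiable, and fix $u\in P$. Label the vertices independently, giving vertex $i$ the label $l$ with probability $u_{i,l}$ and assigning any remaining probability arbitrarily. The edge $e=(i,j)$ is satisfied with probability at least
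\[
\sum_lu_{j,l}\sum_{l':\,\varphi_e(l')=l}u_{i,l'}=\sum_lu_{j,l}^2 .
\]
Thus, the average of $\sum_lu_{j,l}^2$ over the edges is at most $\zeta$. For a uniformly random coloring, the vectors $\mathbf e_{c(l)}-\bar\lambda$ are independent, have mean zero, and have Euclidean norm at most one. Hence,
\[
\frac1S\sum_s\|\lambda^s(u)-\bar\lambda\|_2^2\le\zeta .
\]
Since $1-\mu(\lambda)\le(n+1)\|\lambda-\bar\lambda\|_2$ on $\Delta$, the Cauchy--Schwarz inequality bounds the average of $1-\mu(\lambda^s(u))$ by $(n+1)\sqrt\zeta=\eta$. This proves 2).
\end{proof}

\end{document}
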